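\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1_\omega}
\newcommand{\Yf}{Y^{\mathrm f}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Controllability of complex balanced systems]{State-constrained controllability of complex balanced reaction-diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mass-action reaction-diffusion systems that have a positive complex balanced equilibrium, with Neumann conditions and an internal control on some of the species. The dimension, the order of the reactions and the positive diffusion coefficients are arbitrary, and solutions are understood in the renormalized sense. We assume a Kalman-type condition and the absence of certain boundary equilibria. We prove that a nonnegative datum of finite entropy can then be steered exactly to the equilibrium, in large time and with nonnegative state, if and only if it respects the linear invariants of the controlled system. If the Kalman-type condition is replaced by a cascade condition, every nonnegative datum of finite entropy can be steered onto every free trajectory of finite entropy that converges to the equilibrium. All these conditions hold when every species is controlled. The proofs rest on a superlinear estimate for the relative entropy. This estimate also shows that free renormalized solutions of small relative entropy become classical.
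\end{abstract}

\maketitle

\section{Introduction}

Let $d,n\geqslant1$ and $1\leqslant m\leqslant n$ be integers. Let $\Omega\subset\R^d$ be a smooth bounded domain with outward normal $\vec n$, and let $\omega\subset\Omega$ be nonempty and open. For $T>0$, put $\Omega_T=(0,T)\times\Omega$ and $\omega_T=(0,T)\times\omega$. The concentrations $Y=(y_1,\dots,y_n)$ of $n$ species, of which the first $m$ can be added or removed in $\omega$, obey
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_tY-D\Delta Y=f(Y)+BU\one&\text{in }\Omega_T,\\
\partial_{\vec n}Y=0&\text{on }(0,T)\times\partial\Omega,\\
Y(0,\cdot)=Y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i>0$, and $BU=(u_1,\dots,u_m,0,\dots,0)$. The species take part in finitely many reactions $\alpha_r\to\beta_r$, with $\alpha_r,\beta_r\in\N^n$ and rate constants $k_r>0$. The law of mass action gives
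\[
f(y)=\sum_rk_r\,y^{\alpha_r}(\beta_r-\alpha_r),\qquad y^\alpha=\prod_iy_i^{\alpha_i}.
\]
We assume throughout that there is a \emph{complex balanced} equilibrium $Y^*\in(0,\infty)^n$. This means that the numbers $\kappa_r=k_r(Y^*)^{\alpha_r}$ satisfy
\begin{equation}\label{cb}
\sum_{r:\,\alpha_r=\alpha}\kappa_r=\sum_{r:\,\beta_r=\alpha}\kappa_r\qquad\text{for all }\alpha\in\N^n.
\end{equation}
All reversible networks with detailed balance are of this kind. If one positive zero of $f$ satisfies \eqref{cb}, then all do \cite{HJ}. We ask which initial states can be brought exactly to $Y^*$, or onto a free trajectory, without any concentration becoming negative.

The study of parabolic controllability under such constraints was started by Loh\'eac, Tr\'elat and Zuazua \cite{LTZ}. It has been pursued mostly for scalar equations \cite{PZ,PTZ,RZ,MRZ}, where the comparison principle is available, and for chemotaxis models \cite{TZ,TY}. Lissy and Moreau \cite{LM} took up linear reaction-diffusion systems, with chemical concentrations as their motivation. They showed in particular that the Kalman condition of \cite{ABDG} does not by itself give controllability with nonnegative state. Their paper ends with the open problem of semilinear systems.

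For mass-action kinetics, the closest results are those of Le Balc'h, and they concern one reversible reaction. He proved controllability to equilibria, modulo the linear invariants, for data that are close to the target in $L^\infty$ \cite{LB1,LB2}. For $X_1+X_3\rightleftharpoons X_2+X_4$ and $d\leqslant2$ he deduced a global result in large time \cite[Theorem 3.6]{LB1}. That argument needs the free solution to be classical and to converge uniformly.

For general networks this information is not available. Global classical solutions are known to exist in special cases, notably for quadratic reactions \cite{Sou}. The general theory provides only Fischer's renormalized solutions \cite{F1,F2}, which are not known to be bounded or unique. In the absence of boundary equilibria they converge to equilibrium in relative entropy \cite{FT}. This is too weak to apply a local theorem in $L^\infty$, or even to make $f(Y)$ integrable.

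Our main idea is that smallness of the relative entropy $\cH$ is nevertheless enough. A truncation of $Y-Y^*$ has size $\cH^{1/2}$ in $L^2$, and it solves the linearized system up to an error of size $\cH$ in $L^1$. Once a control has removed the linear part, what remains has size $\cH$ in $L^1$. By entropy dissipation it also has size $\cH^{1/2}$ in $H^1$. Nash's inequality then gives
\[
\cH(s+\tau)\leqslant e^{C/\tau}\,\cH(s)^{1+\frac2{d+2}},
\]
whatever the order of the reactions. Repeating this step on shrinking time intervals, we reach the target in finite time.

Such time iterations are familiar for well-posed equations \cite{LR,LTT,ACU,Mar}. The modified relative entropy that we use is due to Fischer \cite{F2}. Comparison with a linear system is also the basis of partial regularity theory; see \cite{BRZ} for bounded solutions of cross-diffusion systems with an entropy.

Under two algebraic assumptions, we characterize the data of finite entropy that can be steered to $Y^*$ with nonnegative state (Theorem \ref{th:eq}). If one of these assumptions is replaced by a cascade condition, we also reach the free trajectories that converge to $Y^*$ (Theorem \ref{th:traj}). These trajectories need not be assumed regular, because renormalized solutions of small entropy become classical (Theorem \ref{th:reg}). Section \ref{s:main} contains the statements, Sections \ref{s:p1} and \ref{s:p2} the proofs, and Section \ref{s:open} some open problems.

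\section{Main results}\label{s:main}

Inequalities, quotients, roots and logarithms of vectors are taken componentwise, as is the addition of a scalar to a vector. For $y\in\R^n_+=[0,\infty)^n$ and $z\in(0,\infty)^n$, let
\[
h(y|z)=\sum_i\Big(y_i\log\frac{y_i}{z_i}-y_i+z_i\Big),\qquad\cH(Y|Z)=\int_\Omega h(Y|Z).
\]
A \emph{datum} is a measurable $Y^0:\Omega\to\R^n_+$ with $\cH(Y^0|Y^*)<\infty$. Let $S$ be the span of the vectors $\beta_r-\alpha_r$. The elements of $S^\perp$ are the \emph{conservation laws}.

For $y>0$ put $R(y)=-f(y)\cdot\log(y/Y^*)$, and on $\partial\R^n_+$ put $R(y)=\liminf_{\sigma\downarrow0}R(y+\sigma)$. From \eqref{cb} and $a\log(a/b)-a+b\geqslant(\sqrt a-\sqrt b)^2$ we get
\begin{equation}\label{R}
R(y)\geqslant R_0(y):=\sum_r\kappa_r\big((y/Y^*)^{\alpha_r/2}-(y/Y^*)^{\beta_r/2}\big)^2.
\end{equation}
Again by \eqref{cb}, $R_0(y)=0$ implies $f(y)=0$.

\begin{dfntn}[Renormalized solutions]\label{def}
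Let $Y^0$ be a datum and $U\in L^\infty(\omega_T)^m$. A \emph{solution} of \eqref{sys} is a function $Y\in C([0,T];L^1(\Omega)^n)$ with $Y\geqslant0$, $Y(0)=Y^0$ and $\sqrt Y\in L^2(0,T;H^1(\Omega)^n)$, such that
\begin{equation}\label{ren}
\partial_t\xi(Y)=\dv\Big(\sum_id_i\partial_i\xi(Y)\nabla y_i\Big)-\sum_{i,j}d_i\partial_{ij}\xi(Y)\nabla y_i\cdot\nabla y_j+\xi'(Y)\big(f(Y)+BU\one\big).
\end{equation}
This is required for all $\xi\in C^\infty(\R^n_+)$ with $\xi'$ compactly supported, and for $\xi(y)=c\cdot y$ with $c\in S^\perp$. The identity is meant weakly with zero boundary flux, that is, against test functions in $C_c^\infty((0,T)\times\overline\Omega)$. The solution is \emph{free} if $U=0$.
\end{dfntn}

This is the notion of \cite{F1}, to which we have added continuity in time and the conservation laws. Note that the constraint $Y\geqslant0$ is part of the definition. Bounded solutions are ordinary weak solutions.

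Our controls will have the form $U=g(t,x,Y)$ on successive time intervals. We call $g:\omega_T\times\R^n_+\to\R^m$ a \emph{feedback} if it is bounded, measurable, uniformly Lipschitz in $y$, and if for some $L>1$ we have $g_i\geqslant0$ when $y_i\leqslant1/L$ and $g_i\leqslant0$ when $y_i\geqslant L$. Then
\begin{equation}\label{tame}
Bg(t,x,y)\cdot\log\frac{y+\sigma}{Y^*}\leqslant C\qquad\text{for all }y\in\R^n_+,\ 0<\sigma\leqslant1.
\end{equation}

\begin{prpstn}[Existence]\label{p:ex}
For every $T>0$, every datum and every feedback $g$, System \eqref{sys} has a solution with $U=g(t,x,Y)$.
\end{prpstn}

\begin{proof}
The statement of \cite{F1} does not include $g$, so we go through its method. Fix a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $|y|_1=\sum y_i$, put
\[
\Phi(y)=\vartheta(|y|_1)y+(1-\vartheta(|y|_1))(1,\dots,1),\qquad\Phi_k(y)=2^k\Phi(2^{-k}y).
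\]
Thus $\Phi_k(y)=y$ if $|y|_1\leqslant2^k$, and $|\Phi_k(y)|_1\geqslant2^k$ otherwise.

Replace $f$ by $f/(1+\varepsilon|f|)$ and $Y^0$ by $\varepsilon+\min(Y^0,1/\varepsilon)$. The right-hand side is now bounded and locally Lipschitz, and its $i$-th component is nonnegative when $y_i=0$. Hence there is a weak solution $Y_\varepsilon$ that is bounded and bounded away from $0$. Testing with $\log(Y_\varepsilon/Y^*)$ and using \eqref{R} and \eqref{tame}, we get
\[
\sup_t\cH(Y_\varepsilon(t)|Y^*)+\iint_{\Omega_T}|\nabla\sqrt{Y_\varepsilon}|^2\leqslant C.
\]
In particular, $\Phi_k(Y_\varepsilon)-Y_\varepsilon\to0$ in $L^\infty(0,T;L^1)$ as $k\to\infty$, uniformly in $\varepsilon$. For fixed $k$, $\Phi_k(Y_\varepsilon)$ is bounded in $L^2(0,T;H^1)$, and its time derivative is bounded in $L^2(0,T;(H^1)')+L^1(\Omega_T)$. By the Aubin--Lions--Simon lemma, along a subsequence, $Y_\varepsilon\to Y$ in $L^1$ and a.e., and $\nabla\sqrt{Y_\varepsilon}\rightharpoonup\nabla\sqrt Y$ in $L^2$. This already gives \eqref{ren} for $\xi(y)=c\cdot y$, $c\in S^\perp$.

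After a further extraction, the limits
\[
m_k=\lim_{\varepsilon\to0}\iint_{\{2^k\leqslant|Y_\varepsilon|_1<2^{k+1}\}}|\nabla\sqrt{Y_\varepsilon}|^2
\]
exist. They are summable by Fatou's lemma. Since $|\Phi_k''|\leqslant C2^{-k}$, the function $Z=\Phi_k(Y)$ satisfies $\partial_tZ=\dv J+F+\mu$. Here $J=\Phi_k'(Y)D\nabla Y\in L^2$, $F=\Phi_k'(Y)(f(Y)+Bg\one)$ is bounded, and $\mu$ is a measure of total variation at most $Cm_k$. This equation holds across $t=0$ if we extend $Z$ by $\Phi_k(Y^0)$, and $J,F,\mu$ by zero, to $t<0$.

Let $\xi'$ have compact support. Regularize the equation by the Neumann heat semigroup and by a convolution in time, and apply the chain rule with $\xi$. Then remove the convolution, and afterwards the semigroup. Both operations decrease total variations, and the semigroup converges strongly in $H^1$ and in its dual. We obtain $\partial_t\xi(Z)=\xi'(Z)(\dv J+F)$, up to a measure of total variation at most $C\|\xi'\|_\infty m_k$. For $k$ large, $\xi$ is constant on $\{|y|_1\geqslant2^{k-1}\}$, and this identity is exactly \eqref{ren}. Since $m_k\to0$, \eqref{ren} holds without error, together with the initial condition.

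Finally, $\Phi_k(Y)$ is bounded, lies in $L^2(0,T;H^1)$ and has its time derivative in $L^2(0,T;(H^1)')+L^1(\Omega_T)$. Its mollifications in time are therefore Cauchy in $C([0,T];L^2)$. Letting $k\to\infty$ gives $Y\in C([0,T];L^1)$.
\end{proof}

\subsection{Results on state-constrained controllability}

Let $\cC=\{c\in S^\perp:B^{\top}c=0\}$ be the space of conservation laws that involve no controlled species. Let $\cC_*$ be the span of the eigenvectors of $D$ that lie in $\cC$. We call a datum \emph{compatible} if
\begin{equation}\label{comp}
\int_\Omega c\cdot(Y^0-Y^*)=0\quad\text{for }c\in\cC,\qquad c\cdot(Y^0-Y^*)=0\ \text{ a.e.}\quad\text{for }c\in\cC_*.
\end{equation}
Let $0=\lambda_0<\lambda_1\leqslant\cdots$ be the Neumann eigenvalues of $-\Delta$, with orthonormal eigenfunctions $e_p$. Write $A=f'(Y^*)$ and $[M|B]=[B,MB,\dots,M^{n-1}B]$. We use the following assumptions.
\begin{itemize}
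\item[(H1)] $f$ has no zero $z\in\partial\R^n_+$ such that $z_i=y_i^*$ for all $i\leqslant m$ and $z-Y^*\perp\cC$.
\item[(H2)] For every $p\in\N$, the range of $[(A-\lambda_pD)|B]$ contains $S$.
\item[(H3)] There are sets $\{1,\dots,m\}=I_0\subset\dots\subset I_{k_0}=\{1,\dots,n\}$ with two properties for each $k<k_0$. First, $\partial_jf_i\equiv0$ when $j\in I_k$ and $i\notin I_{k+1}$. Second, the matrix $(\partial_jf_i(Y^*))_{i\in I_{k+1}\setminus I_k,\,j\in I_k}$ has linearly independent rows.
\end{itemize}
Assumption (H2) is the Kalman condition of \cite{ABDG}, weakened to allow for conservation laws. Assumption (H3) is a cascade condition in the spirit of \cite{GT}.

\begin{thrm}[Controllability to equilibria]\label{th:eq}
Assume {\rm(H1)} and {\rm(H2)}, and let $Y^0$ be a datum. The following are equivalent.
\begin{enumerate}
\item $Y^0$ is compatible.
\item There exist $T>0$, $U\in L^\infty(\omega_T)^m$ and a solution $Y\geqslant0$ of \eqref{sys} such that $Y(T,\cdot)=Y^*$.
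\end{enumerate}
In that case, for every $\delta>0$ one can take $\|U\|_\infty\leqslant\delta$, with a time $T$ that depends on $Y^0$ only through an upper bound for $\cH(Y^0|Y^*)$.
\end{thrm}

\begin{thrm}[Controllability to trajectories]\label{th:traj}
Assume {\rm(H1)} and {\rm(H3)}. Let $\Yf$ be a free solution on $[0,\infty)$ such that $\Yf(t)\to Y^*$ in $L^1(\Omega)^n$. For every datum $Y^0$ and every $\delta>0$, there exist $T>0$, a control with $\|U\|_\infty\leqslant\delta$ and a solution $Y\geqslant0$ of \eqref{sys} such that $Y(T,\cdot)=\Yf(T,\cdot)$.
\end{thrm}

\begin{rmrk}
Uniqueness of solutions is not known, but the proofs do not depend on selecting a good one. We fix a sequence of time intervals, and on each of them we use a feedback determined by the state at its beginning. \emph{Every} solution of this closed loop reaches the target at time $T$. In particular a bounded one does, whenever it exists.
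\end{rmrk}

\begin{rmrk}
Assumption (H1) is necessary, at least among bounded solutions. Suppose that $z$ violates it. Then $z$ is a compatible datum, and $\Sigma=\{i:z_i=0\}$ contains no controlled species. Since $f(z)=0$, every reaction that produces a species of $\Sigma$ has a reactant in $\Sigma$. Along a bounded solution starting from $z$, we thus have $|f_i(Y)|\leqslant C\sum_{j\in\Sigma}y_j$ for $i\in\Sigma$. So these species never appear.

Assumption (H2) cannot be omitted either. Take $X_2\rightleftharpoons X_1\rightleftharpoons X_3$ with unit rates and $m=1$. Then (H1) holds and $\cC=\{0\}$, but $e^t\int_\Omega(y_2-y_3)$ is constant. Finally, the counterexample of \cite[Remark 2.11]{LM} is the irreversible reaction $X_2\to X_1$, which is not complex balanced.
\end{rmrk}

\begin{crllr}[Examples]\label{cor}
The following statements hold in every dimension and for every $\omega$.
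\begin{enumerate}
\item If $m=n$, then {\rm(H1)--(H3)} hold and every datum is compatible.
\item Consider one reversible reaction $\alpha\rightleftharpoons\beta$ of any order, in which every species occurs on exactly one side. Then {\rm(H1)} and {\rm(H2)} hold for all $m\geqslant1$, and {\rm(H3)} holds if $m\geqslant n-1$.
\item Consider a chain $a_iX_i\rightleftharpoons b_iX_{i+1}$, $1\leqslant i<n$, with $a_i,b_i\geqslant1$ and $m=1$. Every datum can be steered, with nonnegative state, onto every nonzero free solution on $[0,\infty)$.
\item Consider the enzyme reaction $X_1+X_2\rightleftharpoons X_3\rightleftharpoons X_2+X_4$ with $m=1$. If $d_4\geqslant\max(d_2,d_3)$, then {\rm(H1)} and {\rm(H2)} hold.
\end{enumerate}
\end{crllr}

\begin{proof}
Point (1) is immediate. In the other cases the vectors $\beta_r-\alpha_r$ of the forward reactions are linearly independent. So every zero of $f$ balances each reaction with its reverse, and every positive zero satisfies \eqref{cb}. Let $(\mathbf e_i)$ be the canonical basis of $\R^n$.

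(2) If $z$ violates (H1), then $z^\alpha=z^\beta=0$. So $z_i=z_j=0$ for some $i,j>m$ with $\alpha_i,\beta_j>0$. The vector $c=\beta_j\mathbf e_i+\alpha_i\mathbf e_j$ lies in $\cC$ and satisfies $c\cdot z=0<c\cdot Y^*$, a contradiction. Moreover $A\mathbf e_1$ is a nonzero multiple of $\beta-\alpha$. This gives (H2), and also (H3) when $m=n-1$.

(3) The zeros of $f$ in $\R^n_+$ form an increasing curve, parametrized by $z_1\geqslant0$, which meets $\partial\R^n_+$ only at $0$. This gives (H1), and (H3) holds with $I_k=\{1,\dots,k+1\}$. The space $S^\perp$ is spanned by a vector $c>0$. Choose $Y^*$ on the curve with $\int_\Omega c\cdot(\Yf(0)-Y^*)=0$, and apply Theorem \ref{th:reg} below and Theorem \ref{th:traj}.

(4) Here $\cC=\R(\mathbf e_2+\mathbf e_3)$. A zero of $f$ with $z_1>0$ and $z_2+z_3>0$ is positive, so (H1) holds. Let $v_1=\mathbf e_3-\mathbf e_1-\mathbf e_2$ and $v_2=\mathbf e_3-\mathbf e_2-\mathbf e_4$, and let $\kappa_1,\kappa_2$ be the two equilibrium fluxes. Then
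\[
A^\top=-\operatorname{diag}(1/Y^*)\big(\kappa_1v_1v_1^\top+\kappa_2v_2v_2^\top\big),
\]
so $A^\top-\lambda D$ is similar to a symmetric matrix. It is therefore enough to show that, for $\lambda\geqslant0$, a real eigenvector $c$ with $c_1=0$ lies in $S^\perp$. Let $\mu$ be its eigenvalue. The first row gives $c_2=c_3$. If $c_4\neq0$, the fourth row gives $\mu<-\lambda d_4$, and the other two read
\[
(\mu+\lambda d_2)c_2=-\kappa_2c_4/y_2^*,\qquad(\mu+\lambda d_3)c_2=\kappa_2c_4/y_3^*.
\]
Both brackets are negative, so this is impossible. Hence $c_4=0$ and $c\in S^\perp$.
\end{proof}

\subsection{Regularity of free trajectories}

The next result uses none of (H1)--(H3).

\begin{thrm}[Small entropy implies regularity]\label{th:reg}
There exist $\varepsilon,C>0$ with the following property. If $Y$ is a free solution on $[0,\infty)$ and $\cH(Y(t_0)|Y^*)\leqslant\varepsilon$, then $Y$ is classical for $t>t_0+1$ and
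\begin{equation}\label{reg}
\|Y(t)-Y^*\|_{W^{1,\infty}(\Omega)}\leqslant C\,\cH(Y(t-1)|Y^*)^{1/2}\qquad\text{for }t\geqslant t_0+1.
\end{equation}
If $f$ has no zero in $(Y^*+S)\cap\partial\R^n_+$, then every free solution whose initial mean lies in $Y^*+S$ is classical after some time and converges to $Y^*$ in $W^{1,\infty}(\Omega)^n$.
\end{thrm}

\begin{rmrk}
Regularity for data close to equilibrium in $L^2$ was obtained in \cite{CC,Tang}, for $d\leqslant4$ and reactions of order at most $1+4/d$. Theorem \ref{th:reg} has no such restriction. Unlike those results, it gives regularity only after a waiting time.
\end{rmrk}

\section{Proofs of Theorems \ref{th:eq} and \ref{th:traj}}\label{s:p1}

We first bring the state close to $Y^*$ in entropy. The following inequality is proved in \cite{F2} when $U=0$.

\begin{lmm}[Entropy inequality]\label{l:ent}
Let $Y$ be a solution whose control is given by a feedback. For all $s<t$,
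\[
\cH(Y(t)|Y^*)+\int_s^t\!\!\int_\Omega\Big(4\sum_id_i|\nabla\sqrt{y_i}|^2+R(Y)\Big)\leqslant\cH(Y(s)|Y^*)+\int_s^t\!\!\int_\omega BU\cdot\log\frac Y{Y^*},
\]
with the convention $0\log0=0$.
\end{lmm}

\begin{proof}
For $M\geqslant3$, choose a smooth $\Gamma$ with $\Gamma(a)=a$ on $[0,M]$, $0\leqslant\Gamma'\leqslant1$, $\Gamma'$ compactly supported, and $|\Gamma''(a)|\leqslant1/(a\log a)$ for $a\geqslant M$. This is possible because $1/(a\log a)$ is not integrable at infinity. Let $h_\sigma(y)=h(y+\sigma|Y^*)$, and integrate \eqref{ren} with $\xi=\Gamma\circ h_\sigma$ over $(s,t)\times\Omega$.

Where $h_\sigma\geqslant3$ we have $y_i|\partial_ih_\sigma|^2\leqslant Ch_\sigma\log h_\sigma$. So the term containing $\Gamma''$ is at most $C\iint_{\{h_\sigma(Y)\geqslant M\}}|\nabla\sqrt Y|^2$. The remaining terms on the right are the integral of
\[
\Gamma'(h_\sigma(Y))\Big(-\sum_i\frac{d_i|\nabla y_i|^2}{y_i+\sigma}-R(Y+\sigma)+O_M(\sigma|\log\sigma|)+\one BU\cdot\log\frac{Y+\sigma}{Y^*}\Big).
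\]
This integrand is bounded above by \eqref{tame}. Let $\sigma\to0$, then $M\to\infty$, and use Fatou's lemma each time.
\end{proof}

\begin{prpstn}[Approach]\label{p:app}
Assume {\rm(H1)}, and let $\delta,\varepsilon,H_0>0$. Use the feedback
\[
g_i(y)=\delta\,\frac{y_i^*-y_i}{y_i^*+y_i},\qquad i\leqslant m.
\]
There is $T_1$ such that every solution with $\cH(Y^0|Y^*)\leqslant H_0$ and $\int_\Omega(Y^0-Y^*)\perp\cC$ satisfies $\cH(Y(t)|Y^*)\leqslant\varepsilon$ for $t\geqslant T_1$. This remains true for $m=0$, that is, for free solutions and $\cC=S^\perp$.
\end{prpstn}

\begin{proof}
We have $|\log(a/b)|\geqslant|a-b|/(a+b)$. By Lemma \ref{l:ent}, the entropy therefore decreases at least at the rate
\[
\mathcal D(Y)=\int_\Omega\Big(4\sum_id_i|\nabla\sqrt{y_i}|^2+R_0(Y)\Big)+\delta\int_\omega\sum_{i\leqslant m}\Big(\frac{y_i-y_i^*}{y_i+y_i^*}\Big)^2.
\]
The condition $\int_\Omega(Y-Y^*)\perp\cC$ is preserved in time. So it is enough to bound $\mathcal D$ below by a positive constant on the functions that satisfy this condition and $\varepsilon\leqslant\cH(Y|Y^*)\leqslant H_0$.

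Suppose that $\mathcal D(Y_k)\to0$ along a sequence of such functions. After extraction, $\sqrt{Y_k}$ converges in $H^1$ and a.e. to a constant $\sqrt z$. Sobolev's embedding gives $\cH(z|Y^*)\geqslant\varepsilon$ and $z-Y^*\perp\cC$. Fatou's lemma gives $R_0(z)=0$, and $z_i=y_i^*$ for $i\leqslant m$. Thus $f(z)=0$, and $z>0$ by (H1). Now $R_0(z)=0$ says that $\log(z/Y^*)\in S^\perp$, so this vector lies in $\cC$. Therefore $(z-Y^*)\cdot\log(z/Y^*)=0$. This forces $z=Y^*$, a contradiction.
\end{proof}

We turn to the local analysis. Fix $\Lambda\geqslant2$. A free solution $\bar Y$ is \emph{$\Lambda$-regular} on $[s,t]$ if it is continuous on $[s,t]\times\overline\Omega$, is classical after time $s$, and satisfies $1/\Lambda\leqslant\bar Y\leqslant\Lambda$ and $|\nabla\bar Y|\leqslant\Lambda$. In the estimates below all time intervals have length at most $1$. Constants depend only on $\Lambda$ and on the system, including $Y^*$.

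Let $\cK=(1/(2\Lambda),2\Lambda)^n$. Fix $\chi\in C_c^\infty((0,\infty)^n)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $\cK$, and put
\[
\theta=\frac2{d+2}.
\]
Let $y\in\R_+^n$ and $\bar y,\tilde y\in[1/\Lambda,\Lambda]^n$, and write $h=h(y|\bar y)$ and $\rho=\sqrt{y/\bar y}-1$. Taylor's formula near $\bar y$ and the growth of $h$ at infinity give
\begin{gather}
C^{-1}h\leqslant|y-\bar y|^2\leqslant Ch\ \text{ if }y\in\operatorname{supp}\chi,\qquad1+|y|\leqslant Ch\ \text{ if }y\notin\cK,\label{pt1}\\
C^{-1}|\rho|^2\leqslant h\leqslant C(|\rho|^2+|\rho|^{2+2\theta}),\qquad|\rho|\leqslant C|y-\bar y|,\label{pt2}\\
h(y|\tilde y)\leqslant C(h+|\bar y-\tilde y|^2).\label{pt3}
\end{gather}
Given a solution $Y$ and a $\Lambda$-regular $\bar Y$, we define the truncated deviation $W=\chi(Y)Y-\bar Y$. By \eqref{pt1},
\begin{equation}\label{W}
|W|^2+|Y-\bar Y-W|\leqslant Ch(Y|\bar Y).
\end{equation}
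If $V\in L^\infty(\omega_T)^m$, then $\chi(y)V(t,x)$ is a feedback. The factor $\chi$ switches the control off wherever a concentration is small, and this is how the constraint is respected.

\begin{lmm}[Stability]\label{l:stab}
Let $\bar Y$ be $\Lambda$-regular on $[s,t]$, let $Y$ be a solution with $U=\chi(Y)V$, and let $\rho=\sqrt{Y/\bar Y}-1$. Then
\[
\sup_{[s,t]}\cH(Y|\bar Y)+\int_s^t\|\rho\|_{H^1}^2\leqslant C\big(\cH(Y(s)|\bar Y(s))+\|V\|_\infty^2\big).
\]
\end{lmm}

\begin{proof}
We cut off the linear part of the relative entropy, as in \cite{F2}. Let $\ell=\log(\bar Y/Y^*)$. Choose $M$ so large that $\operatorname{supp}\chi\subset\{|y|<M\}$ and $|\ell\cdot y|\leqslant h(y|\bar Y)/2$ for $|y|\geqslant M$. Let $\zeta$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\nu\leqslant1$ put
\[
\xi_k(y)=y_k\,\zeta\big(\nu\log(|y|/M)\big).
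\]
These functions have compact support. They satisfy $|\xi_k'|\leqslant C$ and $|\xi_k''|\leqslant C\nu/|y|$, with $C$ independent of $\nu$. By the choice of $M$, the quantity
\[
E=\int_\Omega\Big(h(Y|Y^*)-\sum_k\ell_k\xi_k(Y)+\sum_k(\bar y_k-y_k^*)\Big)
\]
lies between $\frac12\cH(Y|\bar Y)$ and $\frac32\cH(Y|\bar Y)$.

Apply Lemma \ref{l:ent} to the first term, and \eqref{ren} with $\xi_k$ and the test function $\ell_k$ to the second. Use $\partial_t\ell_k=d_k\Delta\ell_k+d_k|\nabla\ell_k|^2+f_k(\bar Y)/\bar y_k$, and integrate the Laplacian by parts. For $s\leqslant t'\leqslant t$ we obtain $E(t')-E(s)\leqslant\int_s^{t'}\!\int_\Omega(Q_1+Q_2+Q_3)$, where
\begin{align*}
Q_1={}&-4\sum_id_i|\nabla\sqrt{y_i}|^2+\sum_{i,k}(d_i+d_k)\partial_i\xi_k\nabla y_i\cdot\nabla\ell_k-\sum_kd_k\xi_k|\nabla\ell_k|^2\\
&+\sum_{i,j,k}d_i\ell_k\partial_{ij}\xi_k\nabla y_i\cdot\nabla y_j,\\
Q_2={}&-R(Y)-\sum_k\ell_k\,\xi_k'f(Y)+\sum_kf_k(\bar Y)\Big(1-\frac{\xi_k}{\bar y_k}\Big),\\
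Q_3={}&\one\,\chi(Y)BV\cdot\log(Y/\bar Y).
\end{align*}
Here $\xi_k$ and its derivatives are evaluated at $Y$. Write $h=h(Y|\bar Y)$.

Where $|Y|\leqslant M$, we have exactly $Q_1=-4\sum_id_i\bar y_i|\nabla\rho_i|^2$. Elsewhere we use $|\nabla Y|^2\leqslant4|Y||\nabla\sqrt Y|^2$. Fix $\nu$ so small that the last sum is at most $(\min_id_i)|\nabla\sqrt Y|^2$. Young's inequality and \eqref{pt1} then give
\[
Q_1\leqslant-c|\nabla\sqrt Y|^2+C|Y|\leqslant-c'|\nabla\rho|^2+Ch.
\]

Where $Y\in\cK$,
\[
Q_2=f(Y)\cdot\log(Y/\bar Y)-f(\bar Y)\cdot(Y/\bar Y-1)=O(|Y-\bar Y|^2).
\]
Elsewhere $Q_2\leqslant C$, because $R\geqslant0$ and the $\xi_k$ have compact support. In both cases $Q_2\leqslant Ch$ by \eqref{pt1}. Finally, $Q_3\leqslant\|V\|_\infty^2+Ch$. Gronwall's lemma and \eqref{pt2} conclude the proof.
\end{proof}

We shall compare $W$ with a solution of the linearized system
\begin{equation}\label{lin}
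\partial_tZ-D\Delta Z=f'(\bar Y)Z+BV\one,\qquad\partial_{\vec n}Z=0.
\end{equation}
We recall a standard consequence of Duhamel's formula and of the smoothing bounds for the Neumann heat semigroup. If $\partial_tX-D\Delta X=P(t,x)X+G$ with Neumann conditions and $P$ bounded, then
\begin{equation}\label{smooth}
\|X(t)\|_{W^{1,\infty}}\leqslant C(t-s)^{-(d+2)/4}\|X(s)\|_{L^2}+C\|G\|_\infty\qquad\text{for }0<t-s\leqslant1.
\end{equation}
The next estimate is the central step of the paper.

\begin{prpstn}[Superlinear estimate]\label{p:key}
Let $\bar Y$ be $\Lambda$-regular on $[s,s+\tau]$, and let $\tilde Y$ be $\Lambda$-regular on $I=[s+\tau/2,s+\tau]$. Let $V$ be bounded and vanish on $I$. Let $Y$ be a solution with $U=\chi(Y)V$, and let $Z$ solve \eqref{lin} with $Z(s)\in L^2(\Omega)^n$. Put
\[
b=\cH(Y(s)|\bar Y(s))+\|V\|_\infty^2+\|(W-Z)(s)\|_{L^1}+\sup_{I\times\Omega}\big(|\tilde Y-\bar Y|^2+|\tilde Y-\bar Y-Z|\big).
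\]
Then
\[
\cH\big(Y(s+\tau)|\tilde Y(s+\tau)\big)\leqslant C(b/\tau)^{1+\theta}.
\]
\end{prpstn}

\begin{proof}
Apply \eqref{ren} to the components of $\Psi(y)=\chi(y)y$, and subtract the equations of $\bar Y$ and $Z$. We get, weakly and with zero boundary flux,
\[
\big(\partial_t-D\Delta-f'(\bar Y)\big)(W-Z)=\dv J+F,
\]
where $J=(\Psi'(Y)D-D\Psi'(Y))\nabla Y$ and
\begin{align*}
F={}&-\sum_{i,j}d_i\partial_{ij}\Psi(Y)\nabla y_i\cdot\nabla y_j+\big(\chi(Y)\Psi'(Y)-\mathrm{Id}\big)BV\one\\
&+\Psi'(Y)f(Y)-f(\bar Y)-f'(\bar Y)W.
\end{align*}
Where $Y\in\cK$, we have $J=0$ and $|F|\leqslant C|W|^2$. Elsewhere, since $\Psi$ has compact support,
\[
|J|+|F|\leqslant C(1+|\nabla\rho|^2+\|V\|_\infty^2),\qquad\rho=\sqrt{Y/\bar Y}-1,
\]
and there $1\leqslant Ch(Y|\bar Y)$ by \eqref{pt1}. Hence Lemma \ref{l:stab} gives $\|J\|_{L^1}+\|F\|_{L^1}\leqslant Cb$ on $(s,s+\tau)\times\Omega$.

Given $G$ with $\|G\|_\infty\leqslant1$, let $\varphi$ solve $-\partial_t\varphi-D\Delta\varphi=f'(\bar Y)^\top\varphi+G$ with Neumann conditions and $\varphi(s+\tau)=0$. By \eqref{smooth}, $|\varphi|+|\nabla\varphi|\leqslant C$. Also $\varphi$ belongs to the parabolic Sobolev space $W_p^{2,1}$ for all finite $p$, so by density it is an admissible test function. Thus
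\[
\iint(W-Z)\cdot G=\int_\Omega(W-Z)(s)\cdot\varphi(s)+\iint(F\cdot\varphi-J:\nabla\varphi)\leqslant Cb.
\]
It follows that $\|W-Z\|_{L^1((s,s+\tau)\times\Omega)}\leqslant Cb$. Now write
\[
Y-\tilde Y=(Y-\bar Y-W)+(W-Z)+(\bar Y+Z-\tilde Y).
\]
By \eqref{W} and Lemma \ref{l:stab}, we deduce that $\|Y-\tilde Y\|_{L^1(I\times\Omega)}\leqslant Cb$.

Let $\tilde\rho=\sqrt{Y/\tilde Y}-1$. By \eqref{pt3}, $\cH(Y|\tilde Y)\leqslant Cb$ at time $s+\tau/2$. Lemma \ref{l:stab}, applied to $\tilde Y$ on $I$, and \eqref{pt2} give
\[
\int_I\big(\|\tilde\rho\|_{L^1}+\|\tilde\rho\|_{H^1}^2\big)\leqslant Cb.
\]
So the integrand is at most $Cb/\tau$ at some time $t'\in I$. Note that $H^1(\Omega)\subset L^{2+2\theta}(\Omega)$. At time $t'$, \eqref{pt2} and the inequalities of Nash and Sobolev yield
\[
\cH(Y|\tilde Y)\leqslant C\Big(\|\tilde\rho\|_{L^1}^{2\theta}\|\tilde\rho\|_{H^1}^{2-2\theta}+\|\tilde\rho\|_{H^1}^{2+2\theta}\Big)\leqslant C(b/\tau)^{1+\theta}.
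\]
Since $V=0$ on $I$, Lemma \ref{l:stab} carries this bound from $t'$ to $s+\tau$.
\end{proof}

We next need bounded null controls for \eqref{lin}. We work with a $\Lambda$-regular $\bar Y$ on $[0,1]$, in one of two situations.
\begin{itemize}
\item[(a)] (H2) holds and $\bar Y=Y^*$. We let $\Pi$ be the orthogonal projection of $L^2(\Omega)^n$ onto the space of those $Z$ for which $Y^*+Z$ satisfies \eqref{comp}.
\item[(b)] (H3) holds and $\|\bar Y-Y^*\|_\infty\leqslant\varepsilon_0$, where $\varepsilon_0$ is a small constant depending only on $f$ and $Y^*$. We let $\Pi=\mathrm{Id}$.
\end{itemize}
In case (a), let $P$ and $P_*$ be the orthogonal projections of $\R^n$ onto $\cC$ and $\cC_*$. Then
\[
(\mathrm{Id}-\Pi)Z=P_*Z+(P-P_*)\frac1{|\Omega|}\int_\Omega Z,
\]
so $\Pi$ extends to a bounded operator on $L^1(\Omega)^n$.

\begin{prpstn}[Control cost]\label{p:cost}
In cases {\rm(a)} and {\rm(b)}, let $0\leqslant s<t\leqslant1$ and $Z(s)\in\Pi L^2(\Omega)^n$. There is a control $V$ such that the solution of \eqref{lin} satisfies $Z(t)=0$ and
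\[
\|V\|_\infty\leqslant e^{C/(t-s)}\|Z(s)\|_{L^2}.
\]
\end{prpstn}

This is a variant of results in \cite{LZ,LM,LB2,GT}. We derive the form we need from two known inequalities. The first is the spectral inequality of \cite{LR}, in its Neumann version \cite{Lu}:
\begin{equation}\label{spec}
\sum_{\lambda_p\leqslant\mu}|a_p|^2\leqslant Ce^{C\sqrt\mu}\int_\omega\Big|\sum_{\lambda_p\leqslant\mu}a_pe_p\Big|^2.
\end{equation}
The second concerns the adjoint system $-\partial_t\varphi-D\Delta\varphi=f'(\bar Y)^\top\varphi$, $\partial_{\vec n}\varphi=0$, when all components are observed on a nonempty open set $\omega'$:
\begin{equation}\label{carl}
\|\varphi(t_1)\|_{L^2}\leqslant e^{C/(t_2-t_1)}\|\varphi\|_{L^2((t_1,t_2)\times\omega')}.
\end{equation}
It follows by adding the Carleman estimates of \cite{FI,FGGP} for the $n$ components.

\begin{proof}
Let $\varphi$ solve the adjoint system with $\varphi(t)\in L^2(\Omega)^n$. Put $\tau=t-s$ and $\mathcal Q=(s,s+\tau/2)\times\omega$. We first show that, for some $\gamma\in(0,1]$,
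\begin{equation}\label{interp}
\|\Pi\varphi(s)\|_{L^2}\leqslant e^{C/\tau}\|B^\top\varphi\|_{L^2(\mathcal Q)}^{\gamma}\|\varphi(t)\|_{L^2}^{1-\gamma}.
\end{equation}
The letter $N$ denotes various exponents that depend only on $n$.

\emph{Case} (a). Let $M_p=A^\top-\lambda_pD$, let $K_pc=(B^\top M_p^kc)_{k<n}$, and let $\mathcal N_p=\ker K_p$. This kernel is the largest $M_p$-invariant subspace of $\ker B^\top$. By (H2) it lies in $S^\perp$, where $A^\top$ vanishes. Hence $\mathcal N_0=\cC$, and $\mathcal N_p=\cC_*$ for $p\geqslant1$. Writing $\varphi=\sum\varphi_pe_p$, we have $\|\Pi\varphi\|_{L^2}^2=\sum\dist(\varphi_p,\mathcal N_p)^2$.

For $p\geqslant1$ the rank of $K_p$ is constant. The sum of the squares of the minors of that order is a polynomial in $\lambda_p$ which vanishes for no $p\geqslant1$. It is therefore bounded below by a positive constant. Since it equals the product of the squared nonzero singular values of $K_p$,
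\[
\dist(c,\mathcal N_p)\leqslant C(1+\lambda_p)^N|K_pc|\qquad\text{for all }p\geqslant0.
\]
By the Cayley--Hamilton theorem, each component of $B^\top\varphi_p$ solves a scalar differential equation of order $n$ whose characteristic roots are $O(1+\lambda_p)$. Rescale the interval of length $\tau/(2+2\lambda_p)$ that starts at $s$ to $(0,1)$. The equation then has bounded coefficients, and by compactness the $L^2(0,1)$ norm of a solution dominates its Cauchy data. Thus
\[
\dist(\varphi_p(s),\mathcal N_p)^2\leqslant C\Big(\frac{1+\lambda_p}\tau\Big)^N\int_s^{s+\tau/2}|B^\top\varphi_p|^2.
\]
Sum over $\lambda_p\leqslant\mu$ and use \eqref{spec}. On $(s,s+\tau/2)$ the other modes have norm at most $Ce^{-c\mu\tau}\|\varphi(t)\|_{L^2}$. Since $C\sqrt\mu\leqslant c\mu\tau/2+C'/\tau$, we get for all $\mu\geqslant0$
\[
\|\Pi\varphi(s)\|_{L^2}\leqslant e^{C/\tau}\Big(e^{c\mu\tau/2}\|B^\top\varphi\|_{L^2(\mathcal Q)}+e^{-c\mu\tau/2}\|\varphi(t)\|_{L^2}\Big).
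\]
As $\|B^\top\varphi\|_{L^2(\mathcal Q)}\leqslant C\|\varphi(t)\|_{L^2}$, optimizing in $\mu$ gives \eqref{interp} with $\gamma=1/2$.

\emph{Case} (b). Take cylinders $\mathcal Q=\mathcal Q_0\Supset\dots\Supset\mathcal Q_{k_0}$ with fixed bases, whose durations and time margins are proportional to $\tau$. Fix $k<k_0$ and let $\hat\varphi=(\varphi_i)_{i\in I_{k+1}\setminus I_k}$. By (H3), for $j\in I_k$,
\[
-\partial_t\varphi_j-d_j\Delta\varphi_j-\sum_{i\in I_k}\partial_jf_i(\bar Y)\varphi_i=(L(\bar Y)\hat\varphi)_j,
\]
where $L(y)$ is the transposed block of $f'(y)$ and $L(Y^*)$ is injective. For $\varepsilon_0$ small, $L(\bar Y)\hat\varphi\cdot L(Y^*)\hat\varphi\geqslant c|\hat\varphi|^2$.

Let $\psi\geqslant0$ be a cutoff supported in $\mathcal Q_k$ and equal to $1$ on $\mathcal Q_{k+1}$. Multiply the equation by $\psi(L(Y^*)\hat\varphi)_j$, sum over $j$, and move all derivatives off $\varphi_j$. The norms of $\varphi,\nabla\varphi,\Delta\varphi,\partial_t\varphi$ in $L^2(\mathcal Q)$ are at most $C\tau^{-1}\|\varphi(t)\|_{L^2}$. Therefore
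\[
\|(\varphi_i)_{i\in I_{k+1}}\|_{L^2(\mathcal Q_{k+1})}^2\leqslant C\tau^{-2}\|(\varphi_i)_{i\in I_k}\|_{L^2(\mathcal Q_k)}\|\varphi(t)\|_{L^2}.
\]
Induction on $k$ and \eqref{carl} on $\mathcal Q_{k_0}$ give \eqref{interp} with $\gamma=2^{-k_0}$.

\emph{Conclusion.} Let $a(r)=\|\Pi\varphi(r)\|_{L^2}$ and $O(s,t)=\|B^\top\varphi\|_{L^1((s,t)\times\omega)}$. The space $\ker\Pi$ is invariant under the adjoint flow, and $B^\top$ vanishes on it. So replacing $\varphi(t)$ by $\Pi\varphi(t)$ changes neither $a$ nor $O$. After this replacement, bound $\varphi$ in $L^\infty(\mathcal Q)$ by \eqref{smooth}. Then \eqref{interp} gives, with $\gamma'=\gamma/2$,
\[
a(s)\leqslant e^{C/\tau}O(s,t)^{\gamma'}a(t)^{1-\gamma'}.
\]
The same inequality holds on every subinterval, so we can telescope as in \cite{Mil,PW}. Fix $q\in(1-\gamma',1)$, and put $s_k=t-q^k\tau$ and $a_k=e^{-K/(s_{k+1}-s_k)}a(s_k)$. If $K(1-(1-\gamma')/q)\geqslant C$, then
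\[
a_k\leqslant O(s_k,s_{k+1})^{\gamma'}a_{k+1}^{1-\gamma'}\leqslant O(s_k,s_{k+1})+a_{k+1}.
\]
Since $a_k\to0$, summing gives $\|\Pi\varphi(s)\|_{L^2}\leqslant e^{C/\tau}O(s,t)$. By the Hahn--Banach theorem, the linear form $B^\top\varphi\mapsto-\int_\Omega Z(s)\cdot\varphi(s)$ is represented by some $V\in L^\infty$ with the stated bound. This control gives $Z(t)=0$.
\end{proof}

\begin{prpstn}[Local controllability in entropy]\label{p:loc}
In cases {\rm(a)} and {\rm(b)} there exist $\varepsilon_1,C>0$ with the following property. If $\cH(Y^0|\bar Y(0))\leqslant\varepsilon_1$, and if $Y^0$ is compatible in case {\rm(a)}, then \eqref{sys} has a solution on $[0,1]$ with
\[
Y(1)=\bar Y(1),\qquad\|U\|_\infty^2\leqslant C\,\cH(Y^0|\bar Y(0)).
\]
\end{prpstn}

\begin{proof}
We first check that, along any solution, the state is compatible at one time if and only if it is compatible at all times. For $c\in\cC$, \eqref{ren} shows that $\int_\Omega c\cdot Y$ is constant. If moreover $Dc=\nu c$, then $w=c\cdot(Y-Y^*)$ satisfies
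\[
\int_\Omega w(t)e_p=e^{-\nu\lambda_pt}\int_\Omega w(0)e_p\qquad\text{for all }p.
\]
The $e_p$ span a dense subspace of $C(\overline\Omega)$, so $w(t)=0$ if and only if $w(0)=0$.

Now put
\begin{equation}\label{times}
q=(1+\theta/2)^{-1},\qquad t_k=1-q^k,\qquad\tau_k=t_{k+1}-t_k.
\end{equation}
Suppose that $Y$ has been built up to time $t_k$, and let $H_k=\cH(Y(t_k)|\bar Y(t_k))$. Set $Z(t_k)=\Pi W(t_k)$. Since $(\mathrm{Id}-\Pi)(Y-\bar Y)(t_k)=0$, \eqref{W} gives
\[
\|Z(t_k)\|_{L^2}^2+\|(W-Z)(t_k)\|_{L^1}\leqslant CH_k.
\]
Let $V_k$ be the control of Proposition \ref{p:cost} that brings $Z$ to zero at time $t_k+\tau_k/2$, extended by zero afterwards. Continue $Y$ on $[t_k,t_{k+1}]$ by any solution with $U=\chi(Y)V_k$. There is one by Proposition \ref{p:ex}. Apply Proposition \ref{p:key} with $\tilde Y=\bar Y$, and Lemma \ref{l:stab}. For some constant $C_1$,
\begin{gather}
H_{k+1}\leqslant e^{C_1/\tau_k}H_k^{1+\theta},\label{rec}\\
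\|V_k\|_\infty^2+\sup_{[t_k,t_{k+1}]}\cH(Y|\bar Y)+\int_{t_k}^{t_{k+1}}\|\rho\|_{H^1}^2\leqslant e^{C_1/\tau_k}H_k.\label{step}
\end{gather}
Let $K=2C_1/\theta$ and $\eta_k=e^{K/\tau_k}H_k$. Since $1/\tau_{k+1}=(1+\theta/2)/\tau_k$, inequality \eqref{rec} reads
\begin{equation}\label{eta}
\eta_{k+1}\leqslant\eta_k^{1+\theta}.
\end{equation}
Choose $\varepsilon_1$ so that $\eta_0\leqslant1/2$. Then $\eta_k\leqslant\eta_0^{(1+\theta)^k}$, and the right-hand side of \eqref{step} is at most $\eta_k$.

Consequently $\|U\|_\infty^2\leqslant\eta_0=CH_0$, $\sqrt Y\in L^2(0,1;H^1)$, and $\cH(Y(t)|\bar Y(t))\to0$ as $t\to1$. By \eqref{W}, $Y(t)\to\bar Y(1)$ in $L^1$. Identity \eqref{ren} holds across each $t_k$ by continuity. So $Y$, extended by $Y(1)=\bar Y(1)$, is a solution on $[0,1]$.
\end{proof}

In the two proofs below we fix $\Lambda$ with $2/\Lambda\leqslant Y^*\leqslant\Lambda/2$.

\begin{proof}[Proof of Theorem \ref{th:eq}]
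The first paragraph of the previous proof shows that (2) implies (1). Conversely, let $Y^0$ be compatible. Use the feedback of Proposition \ref{p:app} up to the time $T_1$ that corresponds to $\varepsilon=\min(\varepsilon_1,\delta^2/C)$, where $\varepsilon_1$ and $C$ come from Proposition \ref{p:loc}. The state $Y(T_1)$ is still compatible. Proposition \ref{p:loc}, in case (a), steers it to $Y^*$ at time $T=T_1+1$. The control is bounded by $\delta$ in both phases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:traj}]
If $c\in\cC$, then $A^\top c=0$ and $c$ vanishes on $I_0$. By (H3) and induction, $c$ vanishes on every $I_k$. Thus $\cC=\{0\}$, and Proposition \ref{p:app} applies to every datum.

By Lemma \ref{l:ent}, $\nabla\sqrt{\Yf}\to0$ in $L^2(\Omega)$ along a sequence of times tending to infinity. Along this sequence $\sqrt{\Yf}\to\sqrt{Y^*}$ in $H^1$. By \eqref{pt2} and the monotonicity of the entropy, $\cH(\Yf(t)|Y^*)\to0$. We now use Theorem \ref{th:reg}, whose proof does not rely on the present one. It shows that $\Yf$ is eventually classical and tends to $Y^*$ in $W^{1,\infty}$. Hence, for all large $T_1$, the trajectory $\bar Y=\Yf(T_1+\cdot)$ is $\Lambda$-regular and falls under case (b). The constants do not depend on $T_1$.

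Use the feedback of Proposition \ref{p:app} on $[0,T_1]$. By \eqref{pt3}, $\cH(Y(T_1)|\Yf(T_1))\leqslant\min(\varepsilon_1,\delta^2/C)$ if $T_1$ is large enough. Proposition \ref{p:loc} then gives $Y(T_1+1)=\Yf(T_1+1)$.
\end{proof}

\section{Proof of Theorem \ref{th:reg}}\label{s:p2}

We run the same iteration without a control. The linear part of the deviation can no longer be removed, so at each step we add it to the reference trajectory.

\begin{proof}
Fix $\Lambda\geqslant2$ with $2/\Lambda\leqslant Y^*\leqslant\Lambda/2$. The entropy of a free solution is nonincreasing. So it is enough to prove \eqref{reg} for $t=1$, when $H_0=\cH(Y(0)|Y^*)$ is small.

With the times \eqref{times}, we construct $\Lambda$-regular solutions $\bar Y_k$ on $[t_k,1]$, starting from $\bar Y_0=Y^*$. Put $H_k=\cH(Y(t_k)|\bar Y_k(t_k))$ and $\eta_k=e^{K/\tau_k}H_k$. Here $K=2C_1/\theta$, and $C_1$ is a large constant depending only on $\Lambda$ and the system. We show by induction that
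\begin{equation}\label{ind}
\eta_k\leqslant\eta_0^{(1+\theta)^k},\qquad\sup_{[t_k,1]}\|\bar Y_k-Y^*\|_{W^{1,\infty}}\leqslant\sum_{j<k}\eta_j^{1/2}.
\end{equation}
If $\eta_0\leqslant1/2$, then $\sum_j\eta_0^{(1+\theta)^j/2}\leqslant C\eta_0^{1/2}$. We take $H_0$ so small that this bound is at most $1/\Lambda$.

Assume \eqref{ind} up to rank $k$. Let $Z$ solve \eqref{lin} around $\bar Y_k$ on $[t_k,1]$, with $V=0$ and $Z(t_k)=(\chi(Y)Y-\bar Y_k)(t_k)$. Put $s_k=t_k+\tau_k/2$. By \eqref{W} and \eqref{smooth},
\[
z_k^2:=\sup_{[s_k,1]}\|Z\|_{W^{1,\infty}}^2\leqslant C\tau_k^{-(d+2)/2}H_k\leqslant\eta_k/4.
\]
Let $\bar Y_{k+1}$ be the classical free solution that equals $\bar Y_k+Z$ at time $s_k$. As long as it stays in a fixed bounded set, $X=\bar Y_{k+1}-\bar Y_k-Z$ solves
\[
\partial_tX-D\Delta X=f'(\bar Y_k)X+O(|Z+X|^2),\qquad X(s_k)=0.
\]
Since $z_k^2\leqslant\eta_0$ is small, \eqref{smooth} and a continuity argument show that $\bar Y_{k+1}$ exists on $[s_k,1]$, with $\|X\|_{W^{1,\infty}}\leqslant Cz_k^2\leqslant z_k$. Thus
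\[
\|\bar Y_{k+1}-\bar Y_k\|_{W^{1,\infty}}\leqslant2z_k\leqslant\eta_k^{1/2}\qquad\text{on }[s_k,1].
\]
This gives the second inequality in \eqref{ind} at rank $k+1$. It also shows that $\bar Y_{k+1}$ is $\Lambda$-regular on $[s_k,1]$.

Apply Proposition \ref{p:key} on $[t_k,t_{k+1}]$ with $\bar Y=\bar Y_k$ and $\tilde Y=\bar Y_{k+1}$. We have $b\leqslant H_k+Cz_k^2\leqslant C\tau_k^{-(d+2)/2}H_k$. So \eqref{rec} holds, and \eqref{eta} completes the induction.

Since $H_k\to0$, \eqref{W} gives $\|Y(t_k)-\bar Y_k(t_k)\|_{L^1}\to0$. As $Y$ is continuous in $L^1$, it follows that $\bar Y_k(t_k)\to Y(1)$ in $L^1$. By \eqref{ind},
\[
\|Y(1)-Y^*\|_{W^{1,\infty}}\leqslant C\eta_0^{1/2}\leqslant CH_0^{1/2},
\]
which is \eqref{reg}. In particular $Y$ is a bounded weak solution for $t\geqslant t_0+1$, and so it is classical afterwards.

The assumption in the last statement is (H1) for $m=0$. Proposition \ref{p:app} then gives $\cH(Y(t)|Y^*)\to0$, as was already known from \cite{FT}, and \eqref{reg} applies.
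\end{proof}

\section{Discussion and open problems}\label{s:open}

For complex balanced networks that satisfy (H1) and (H2), the linear invariants are the only obstacle to reaching a positive equilibrium with nonnegative state. No restriction on the dimension or on the order of the reactions is needed. Several questions remain.

\medskip
\textbf{Trajectories without a cascade.} Besides giving $\cC=\{0\}$, assumption (H3) serves only to control the linearized system along a nonconstant trajectory. We do not know whether Theorem \ref{th:traj} holds under the full Kalman rank condition at $Y^*$ in its place. By Proposition \ref{p:key}, it would be enough to prove the linear estimate of Proposition \ref{p:cost} in that setting.

\medskip
\textbf{Boundary equilibria.} When (H1) fails, the obstruction that we exhibited involves data in which some species is absent. It is natural to ask whether Theorem \ref{th:eq} still holds for positive data. Proposition \ref{p:loc} does not use (H1), so only the approach phase is in question.

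\medskip
\textbf{Open-loop controls.} Our controls are generated by feedbacks. If the resulting function $U(t,x)$ is applied in open loop, we know that one solution reaches the target. We do not know that all of them do.

\medskip
\textbf{Control time.} The time $T_1$ in Proposition \ref{p:app} comes from a compactness argument. An explicit inequality between $\cH$ and $\mathcal D$, in the manner of \cite{FT}, would make it quantitative. Lower bounds of the kind proved in \cite{LTZ,LM} for linear equations would also be of interest.

\end{document}
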